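# Typical Exponential Convergence of Stabilization Domain Estimates for Fully Actuated Discrete-Time Systems with Smooth Input Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Set-based value functions describe the domain of stabilization (DOS) exactly, but a computation uses a finite horizon and a level below one. We study how much of the DOS is lost in this way. We consider $C^2$ systems with invertible state Jacobian and surjective input Jacobian, on a compact region that stabilizing trajectories do not leave. Inputs lie in $\rho U$, where $U$ is a smooth convex body. At *regular* bounds $\rho$, the loss in distance and in volume decays exponentially with the horizon. In dimensions up to three, every bound outside a closed null set is regular. This threshold is sharp: in each higher dimension there is such a system with only polynomial convergence for an entire interval of bounds. Nevertheless, in every dimension, regularity of a given bound is a $C^2$-open and dense property of the system. For underactuated systems with controllable linearizations and general convex input sets, we prove a weaker, polynomial volume estimate for almost every bound.

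## I. Introduction

The domain of stabilization (DOS) of an input-constrained system consists of the states that admissible inputs can drive to the target. Zubov's method represents it as the strict $1$-sublevel set of a value function [3]. Serry, Sivaranjani and Liu [1] gave a discrete-time version based on reachable sets, and Hamilton et al. [2] used it to obtain certified controllers.

These methods truncate the horizon and select a level below one. In [1], a level of about $0.97$ is taken as evidence that the estimate is close to the DOS. Such an inference needs a rate of convergence for the sublevel sets, and the exact characterization does not supply one. The obstacle is a bottleneck, where the largest admissible input barely overcomes the drift. In one dimension, a small change of the input bound removes a bottleneck. In higher dimensions the motion along the boundary of the DOS can be complicated, and it is unclear whether bottlenecks are exceptional.

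Earlier work treats neighboring questions. Under an inner-pair condition, control sets vary continuously at all but countably many input bounds [4], but this gives no rate. Rates for numerical approximations are available in terms of robustness gains [5]. Generic continuous-time control systems on surfaces are structurally stable [6]. For maps with bounded noise, invariant sets with smooth, normally hyperbolic boundaries persist under perturbation [7]. We know of no earlier proof that exponential convergence to the DOS is typical in arbitrary dimension.

We prove this for $C^2$ systems with invertible state Jacobian, surjective input Jacobian and a smooth convex input set, on a compact region that stabilizing trajectories do not leave. We introduce *regular* input bounds and establish the following.

1. At a regular bound, finite-horizon estimates converge exponentially, and the error of the level $1-\varepsilon$ is at most a power of $\varepsilon$ (Theorem 9).
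2. For **every** such system of dimension $n\le3$, almost every bound is regular (Theorem 10).
3. In **every** dimension, a given bound is regular for a $C^2$-open and dense set of such systems (Theorem 11).
4. For each $n\ge4$, exponential convergence can fail on a whole interval of bounds (Theorem 13).

Nothing is assumed about the shape of the DOS or the dynamics on its boundary. The third result contrasts with autonomous dynamics, where hyperbolicity is not $C^2$-dense even on surfaces [8].

The exponential results do not cover underactuated plants with pointwise input bounds, such as the benchmarks of [1]. For that type of constraint we obtain only a polynomial estimate, assuming controllable linearizations and the same confinement of trajectories (Theorem 12).

Several tools are borrowed. Theorem 10 is a theorem of Sard type, and its borderline case uses the density-point argument of Bates [10]. The example follows the multiscale idea of Whitney [9]. Dimension three is also the threshold for critical values of distance functions [11], although criticality there is geometric and here it is dynamical. Our use of $C^{1,1}$ insertion is inspired by weak KAM theory [13], [14].

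Section II collects notation and two known lemmas, and Section III states the problem. Section IV studies the minimal input amplitude. Section V proves the convergence results, Section VI constructs the example, and Section VII concludes.

## II. Notation and Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\mathbb B_n$ for the closed unit ball, $\operatorname{vol}$ for Lebesgue measure, and $t^+:=\max\{t,0\}$. The letters $c$ and $C$ denote positive constants that may change between occurrences. A function is locally semiconcave if, in local coordinates, it is the sum of a concave and a smooth function. Its negative is then locally semiconvex.

**Lemma 1** (Kneser [12]). *Let $S\subset\mathbb R^n$ be nonempty and bounded, and let $S_t:=\{x:\operatorname{dist}(x,S)\le t\}$. Then $\operatorname{vol}(S_{\theta t})\le\theta^n\operatorname{vol}(S_t)$ for $t>0$ and $\theta\ge1$.*

**Lemma 2** (Ilmanen; see [13]). *Let $\phi_-\le\phi_+$ be real functions on a smooth manifold, with $\phi_-$ locally semiconvex and $\phi_+$ locally semiconcave. Then some locally $C^{1,1}$ function $\phi$ satisfies $\phi_-\le\phi\le\phi_+$.*

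## III. Problem Formulation

We study the system

$$x_{k+1}=f(x_k,u_k),\qquad u_k\in\rho U, \tag{1}$$

where $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ and $f(0,0)=0$. The set $U$ is compact and convex, with $0$ in its interior. The *amplitude* of an input is $\gamma(u):=\min\{t\ge0:u\in tU\}$. The amplitude of a finite trajectory is the largest amplitude of its inputs.

Fix $\bar\rho>0$ and a compact neighborhood $\mathbb X$ of the origin, on which the DOS is to be estimated. Throughout, $0<\rho<\bar\rho$.

**Assumption 1.**

1. The map $f$ is $C^2$, and $\partial U$ is $C^\infty$.
2. On $\mathbb R^n\times\bar\rho U$, the matrix $A:=D_xf$ is invertible and $B:=D_uf$ has rank $n$.
3. Every trajectory from $\mathbb X$ to the origin with amplitude at most $\bar\rho$ stays in $\mathbb X$.

Condition 3 holds, for instance, if $\mathbb X$ contains the DOS for the bound $\bar\rho$, or if $f(\mathbb X,\bar\rho U)\subseteq\mathbb X$. The map $f$ may also be the $\ell$-step map of an underactuated plant. The rank condition then says that its linearizations are controllable in $\ell$ steps, and a ball $U$ expresses an energy bound on each block of $\ell$ inputs.

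Let $\mathcal D_\rho$ be the set of states from which some trajectory of (1) converges to $0$. Let $T_\rho(x)$ be the least number of steps needed to reach $0$ from $x$, and put
$$\mathcal C_k:=\{x:T_\rho(x)\le k\}.$$
With $\mathcal R(\{x\},k)$ denoting the reachable set at time $k$, the value functions of [1] are

$$\mathcal V(\{x\}):=\sum_{k=0}^\infty\ \min_{y\in\mathcal R(\{x\},k)}\alpha(y),\qquad \mathcal W:=1-e^{-\mathcal V}.$$

Here $\alpha$ is continuous and lies between two positive multiples of a positive power of $|y|$. Truncating the sum at horizon $k$ is exact on $\mathcal C_k$. We write
$$\mathbb W_{1-\varepsilon}:=\{x:\mathcal W(\{x\})\le1-\varepsilon\}.$$

The error of an inner estimate $S\subseteq\mathcal D_\rho$ is

$$\operatorname{err}(S):=\sup_{x\in\mathbb X\cap\mathcal D_\rho}\operatorname{dist}(x,S)+\operatorname{vol}\big((\mathbb X\cap\mathcal D_\rho)\setminus S\big).$$

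We seek rates for $\operatorname{err}(\mathcal C_k)$ and $\operatorname{err}(\mathbb W_{1-\varepsilon})$. Assumption 1 is in force except in Section V-D.

## IV. The Minimal Input Amplitude

To treat all bounds at once, let $E(x)$ be the infimum of the amplitudes of finite trajectories from $x$ to $0$, capped at $\bar\rho$. Concatenating trajectories gives

$$E(x)\le\max\{\gamma(u),E(f(x,u))\}. \tag{2}$$

### A. Basic Properties

Put $B^\dagger:=B^\top(BB^\top)^{-1}$. For $u\ne0$, define
$$q(x,u):=-(B^\dagger)^\top\nabla\gamma(u),\qquad p(x,u):=A^\top q(x,u).$$
These vectors measure the cost of moving the two ends of a step.

**Lemma 3.** *Let $Q\subset\mathbb R^n$ and $I\subset(0,\bar\rho)$ be compact. There are $r,L>0$ with the following property. If $x\in Q$, $\gamma(u)\le\bar\rho$ and $|\xi|,|\zeta|\le r$, then some $u'$ satisfies $f(x+\xi,u')=f(x,u)+\zeta$ and*

$$\gamma(u')\le\gamma(u)+L(|\xi|+|\zeta|). \tag{3}$$

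*If $\gamma(u)\in I$, it also satisfies*

$$\gamma(u')\le\gamma(u)+p\cdot\xi-q\cdot\zeta+L(|\xi|^2+|\zeta|^2). \tag{4}$$

*Proof.* Seek $u'=u+B^\dagger w$. The implicit function theorem gives a solution with $|w|\le C(|\xi|+|\zeta|)$, uniformly on $Q\times\bar\rho U$. Since $\gamma$ is Lipschitz, (3) follows. Taylor's formula gives
$$w=\zeta-A\xi+O(|\xi|^2+|\zeta|^2),\qquad \gamma(u')=\gamma(u)-q\cdot w+O(|w|^2),$$
which yields (4). ∎

Unless stated otherwise, $Q=\mathbb X+\mathbb B_n$, and $I$ is an interval whose interior contains the bounds under discussion.

Let $\mathbb X'\subseteq Q$ be a sufficiently small compact neighborhood of $\mathbb X$. Every trajectory from $\mathbb X'$ to $0$ with amplitude at most $\max I$ lies in $\mathbb X$ from time $1$ on. Indeed, by (3) a point of $\mathbb X$ can join it in one step of amplitude below $\bar\rho$.

**Lemma 4.** *The function $E$ is locally Lipschitz, and*
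$$\mathcal D_\rho=\bigcup_k\mathcal C_k=\{E<\rho\}.$$
*The time $T_\rho$ is bounded on compact subsets of $\mathcal D_\rho$. Moreover,*

$$c\,(T_\rho(x)-1)\le\mathcal V(\{x\})\le C\,T_\rho(x), \tag{5}$$

*where the lower bound holds on $\mathbb R^n$ and the upper bound on $\mathbb X'$.*

*Proof.* Modifying the first step by (3) gives $E(x+\xi)\le E(x)+L|\xi|$ locally.

By (3) at $(0,0)$, every small $x$ reaches $0$ in one step of amplitude at most $L|x|$. A convergent trajectory can therefore be terminated by a step of small amplitude. This remains possible if the preceding inputs are multiplied by a number slightly below one, or if the initial state is moved slightly. The set identities and the local boundedness of $T_\rho$ follow.

For $k\le T_\rho(x)-2$, the set $\mathcal R(\{x\},k)$ misses a fixed ball about $0$. This gives the lower bound in (5). Evaluating $\alpha$ along a shortest trajectory to $0$, which stays in $\mathbb X'$, gives the upper bound. ∎

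In particular,

$$E(x)\ge\rho,\quad\gamma(u)\le\rho\quad\Longrightarrow\quad E(f(x,u))\ge\rho. \tag{6}$$

### B. Extremals and Critical Bounds

Along a trajectory, a subscript $j$ means evaluation at $(x_j,u_j)$. A finite or infinite trajectory is a *$\rho$-extremal* if, for all applicable $j$,

$$\gamma(u_j)=\rho,\qquad B_j^\top q_j=-\nabla\gamma(u_j),\qquad \frac{q_j}{|q_j|}=\frac{p_{j+1}}{|p_{j+1}|}.$$

These are the relations of the discrete maximum principle, and they are closely related to the boundary map of [7]. For states in $Q$ and $\rho\in I$, the norms $|p_j|$ and $|q_j|$ are bounded above and away from zero.

Define unit vectors $\nu_j$ and expansion factors by

$$p_j=|p_j|\nu_j,\qquad q_j=|q_j|\nu_{j+1},\qquad \lambda_j:=\frac{|p_j|}{|q_j|},\qquad \Lambda_k:=\prod_{j<k}\lambda_j.$$

**Lemma 5.** *Let $0<E(x)<\bar\rho$. There are $\rho_k$-extremals from $x$ to $0$ with $\rho_k\downarrow E(x)$. There is also a one-step $E(x)$-extremal $(x,u)$ with $E(f(x,u))=E(x)$.*

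*Proof.* For large $k$, minimize the amplitude over trajectories from $x$ to $0$ of length $k$. The minimum $\rho_k$ is attained and decreases to $E(x)$.

The endpoint map is a submersion. The multiplier rule therefore gives numbers $\mu_j\ge0$, not all zero, and vectors $\pi_j$ such that
$$\pi_j=A_j^\top\pi_{j+1},\qquad B_j^\top\pi_{j+1}=-\mu_j\nabla\gamma(u_j).$$
When $\gamma(u_j)<\rho_k$, we have $\mu_j=0$ and the last expression is read as zero.

Some $\pi_j$ is nonzero. Invertibility of the $A_j$ makes all of them nonzero, and the rank condition then makes every $\mu_j$ positive. Hence $q_j=\pi_{j+1}/\mu_j$ and $p_j=\pi_j/\mu_j$, so the trajectory is an extremal.

A limit of the first steps is an $E(x)$-extremal with $E(f(x,u))\le E(x)$. Equality follows from (6). ∎

**Definition.** A bound $\rho$ is *critical* if there is an infinite $\rho$-extremal in $\mathbb X\cap\{E=\rho\}$ with $\Lambda_k\le1$ for all $k$. We call such an extremal critical as well. All other bounds are *regular*.

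This definition, estimate (3), Lemma 4 and the next lemma require only $f\in C^1$.

**Lemma 6** (Persistence). *Let $f_i\to f$ in $C^1$, where the differences $f_i-f$ vanish at $(0,0)$ and outside a fixed compact set. For each $\rho_1<\bar\rho$, conditions 2 and 3 of Assumption 1 hold for $f_i$ with the bound $\rho_1$ once $i$ is large. If $\rho_i\to\rho\in(0,\rho_1)$ and $\rho_i$ is critical for $f_i$, then $\rho$ is critical for $f$.*

*Proof.* Condition 2 is open, and (3) holds with constants independent of large $i$. Thus each step of $f_i$ is a step of $f$ with amplitude larger by at most $o(1)$, and conversely. This proves condition 3. It also shows that the minimal amplitudes, capped at $\rho_1$, converge uniformly. A diagonal limit of critical extremals is therefore a critical extremal. ∎

**Lemma 7.** *Let $(x_k,u_k)$ be an infinite $\rho$-extremal in $\mathbb X\cap\{E=\rho\}$, and let $|\xi_k|\le r$ for all $k$. Then $E(x_0+\xi_0)\le\rho+e^+$, where*
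$$e:=\sup_k\big(p_k\cdot\xi_k-q_k\cdot\xi_{k+1}+L|\xi_k|^2+L|\xi_{k+1}|^2\big).$$

*Proof.* Put $\theta_k:=1-k/K$. By (4), the points $x_k+\theta_k\xi_k$, $0\le k\le K$, form a trajectory whose $k$th step has amplitude at most $\rho+\theta_ke+C/K$. It ends at $x_K$, where $E=\rho$. Apply (2) and let $K\to\infty$. ∎

## V. DOS Estimation

### A. Convergence at Regular Bounds

We first show that $E$ has a definite slope near a regular level.

**Lemma 8.** *Let $\rho$ be regular. There are $\delta_1,C>0$ such that, whenever $x\in\mathbb X$, $|E(x)-\rho|\le\delta_1$ and $0<t\le\delta_1$, some $x'$ satisfies*
$$|x'-x|\le Ct,\qquad E(x')\le E(x)-t.$$

*Proof.* Call an extremal *$\delta$-near* if its amplitude is within $\delta$ of $\rho$ and each of its steps starts in $\mathbb X\cap\{|E-\rho|\le\delta\}$.

For some large $i$, every $(1/i)$-near extremal of length $i$ has $\Lambda_k>1+1/i$ for some $k\le i$. Otherwise a diagonal limit would be critical. Put $\delta_0:=1/i$. Cutting a $\delta_0$-near extremal into such pieces and a remainder of length less than $i$ gives

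$$\lambda_j\cdots\lambda_{l-1}\ge c\,e^{c(l-j)}\qquad(j\le l). \tag{7}$$

Let $\delta_1\le\delta_0/2$. By Lemma 5, there is an extremal from $x$ to $0$ with amplitude between $E(x)$ and $E(x)+t/2$. Stop it at the first index $J$ with $E(x_J)<\rho-\delta_0$. The stopped extremal is $\delta_0$-near. Define
$$\sigma_J:=0,\qquad \sigma_j:=|p_j|^{-1}+\lambda_j^{-1}\sigma_{j+1}.$$
By (7), $0\le\sigma_j\le C$, independently of $J$.

The displacements $\xi_j:=-2t\sigma_j\nu_j$ satisfy $p_j\cdot\xi_j-q_j\cdot\xi_{j+1}=-2t$. By (4), the point $x':=x+\xi_0$ reaches $x_J$ with amplitude at most
$$E(x)+t/2-2t+Ct^2\le E(x)-t,$$
provided $\delta_1$ is small. Since also $E(x_J)\le E(x)-t$, the claim follows from (2). ∎

**Theorem 9.** *Under Assumption 1, let $\rho$ be regular. There are $c,C>0$ such that:*

1. *For small $\delta>0$, every point of $\mathbb X\cap\mathcal D_{\rho+\delta}$ is within $C\delta$ of $\mathcal D_{\rho-\delta}$.*
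2. *For $x\in\mathbb X'\cap\mathcal D_\rho$,*
$$T_\rho(x)\le C\Big(1+\log^+\frac1{\rho-E(x)}\Big).$$
3. *For all $k\ge0$ and $0<\varepsilon<1$,*
$$\operatorname{err}(\mathcal C_k)\le Ce^{-ck},\qquad \operatorname{err}(\mathbb W_{1-\varepsilon})\le C\varepsilon^{c}.$$

*Proof.* Statement 1 follows from Lemma 8 with $t=3\delta$.

**(Time)** Suppose the margin $\delta:=\rho-E(x)$ is at most $\delta_1$. Lemma 5 gives a step of amplitude $\rho-\delta$ to a point $y$ with $E(y)=\rho-\delta$. This point lies in $\mathbb X$. Apply Lemma 8 at $y$ with $t=c\delta$ to obtain $y'$. If $c$ is small, (3) shows that $x$ reaches $y'$ with amplitude at most $\rho$. In particular, $y'\in\mathbb X$.

Thus one admissible step multiplies the margin by at least $1+c$. After $O(1+\log^+(1/\delta))$ steps, the state is in the compact set $\mathbb X'\cap\{E\le\rho-\delta_1\}$, where $T_\rho$ is bounded. This proves statement 2.

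**(Volume)** Let $\delta$ be small. By Lemma 8 and continuity, each point of
$$\Sigma_\delta:=\mathbb X\cap\{\rho-\delta<E<\rho\}$$
is within $C\delta$ of a point $x'\in\mathbb X'$ with $E(x')=\rho-\delta$.

Apply (4), with $\zeta=0$, to the one-step extremal at $x'$. It gives $E(x'+\xi)\le\rho-\delta$ whenever $|\xi|\le r$ and $p\cdot\xi+L|\xi|^2\le0$. Hence $x'$ belongs to a closed ball of fixed radius $r_0$ contained in $\{E\le\rho-\delta\}$.

If $S$ is the set of centers of these balls, then $\Sigma_\delta\subseteq S_{r_0+C\delta}\setminus S_{r_0}$. Lemma 1 yields $\operatorname{vol}(\Sigma_\delta)\le C\delta$.

**(Rates)** For large $k$, statement 2 shows that $\mathcal C_k$ contains $\mathbb X'\cap\{E\le\rho-Ce^{-ck}\}$. The distance and volume bounds just proved give $\operatorname{err}(\mathcal C_k\cap\mathbb X')\le Ce^{-ck}$. By (5), $\mathcal C_k\cap\mathbb X'\subseteq\mathbb W_{1-\varepsilon}$ when $Ck\le\log(1/\varepsilon)$. Statement 3 follows. ∎

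### B. Almost Every Bound in Dimensions up to Three

**Theorem 10.** *Under Assumption 1, the critical bounds form a closed subset of $(0,\bar\rho)$. On each compact subinterval, this set has upper box dimension at most $(n+1)/4$. If $n\le3$, it has Lebesgue measure zero.*

*Proof.* Closedness follows from Lemma 6. Consider a critical extremal with level $\rho\in I$. The constants below depend only on the system and on $I$.

**Step 1: Quadratic flatness.** For $i\le3$ and $k\ge i$, the ratios $\Lambda_k/\Lambda_i$ are uniformly bounded. Apply Lemma 7 from time $i$, with
$$\xi_i=\xi,\qquad \xi_k=(\nu_i\cdot\xi)\frac{\Lambda_k}{\Lambda_i}\,\nu_k\quad(k>i).$$
All linear terms cancel. For small $\xi$, we obtain

$$E(x_i+\xi)\le\rho+C|\xi|^2. \tag{8}$$

**Step 2: Parabolic caps.** Fix $b$ with $b|p_j|\ge L$ and $b|q_j|\ge L$ for all the extremals considered. For $i\in\{1,2\}$ and small $s>0$, put
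$$K_i(s):=\{x_i+\xi:\ b|\xi|^2\le\nu_i\cdot\xi\le s\}.$$
This set has diameter $O(\sqrt s)$ and volume at least $cs^{(n+1)/2}$.

By (4), $x_{i-1}$ reaches every point of $K_i(s)$ with amplitude at most $\rho$. Also, every point of $K_i(s)$ reaches $x_{i+1}+3\lambda_is\nu_{i+1}$ with amplitude at most
$$\rho+|p_i|s-3|p_i|s+|p_i|s+O(s^2)\le\rho.$$
Combining (2), (6) and (8), we find that on $K_i(s)$,

$$\rho\le E\le\max\{\rho,\ E(x_{i+1}+3\lambda_is\nu_{i+1})\}\le\rho+Cs^2. \tag{9}$$

For $\delta$-separated critical levels, the caps with $s=c\sqrt\delta$ are therefore disjoint subsets of $Q$. There are at most $C\delta^{-(n+1)/4}$ such levels, which proves the dimension bound.

**Step 3: Measure zero.** Let $n\le3$, so that $\operatorname{vol}K_i(s)\ge cs^2$. Let $Z$ be the compact set of all points $x_2$ of critical extremals with level in $I$. The set $Z_0\subseteq Z$ of points that are not density points of $Z$ is null.

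Choose open sets $O_j\supseteq Z_0$ with $\operatorname{vol}(O_j)\le2^{-j}$. Put $w:=1+\sum_j\mathbf 1_{O_j}$, and define a finite measure on the real line by
$$\mathfrak m(J):=\int_{Q\cap E^{-1}(J)}w\,dx.$$
We claim that every critical $\rho\in I$ satisfies

$$\limsup_{\delta\downarrow0}\frac{\mathfrak m([\rho,\rho+\delta])}{\delta}=\infty. \tag{10}$$

**Case 1: $x_2\in Z_0$.** The infimum of $w$ on $K_2(s)$ tends to infinity as $s\downarrow0$. Hence (9) implies (10).

**Case 2: $x_2$ is a density point of $Z$.** Fix an integer $N$. For all sufficiently small $\zeta\ne0$, there are points $z_j\in Z$ within $|\zeta|/N$ of $x_2+j\zeta/N$, for $0<j<N$. Put $z_0:=x_2$ and $z_N:=x_2+\zeta$. Applying (8) at $z_0,\dots,z_{N-1}$ gives
$$E(x_2+\zeta)-\rho\le C\sum_{j<N}|z_{j+1}-z_j|^2\le\frac{9C|\zeta|^2}{N}.$$
Since $N$ is arbitrary, $E(x_2+\zeta)\le\rho+o(|\zeta|^2)$. By (9), $\rho\le E\le\rho+o(s^2)$ on $K_1(s)$, and (10) follows again.

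The distribution function of $\mathfrak m$ has a finite derivative almost everywhere. Thus (10) holds only on a null set. ∎

The proof also gives a converse to statement 1 of Theorem 9. At a critical bound, the point $x_1+s\nu_1\in\mathbb X$ has $E\le\rho+Cs^2$. By (4) and (6), the ball of radius $s$ about it misses $\mathcal D_\rho$. Raising the bound by $\delta$ therefore moves the DOS by $O(\delta)$ at a regular bound, and by at least $c\sqrt\delta$ at a critical one.

### C. Generic Systems in Every Dimension

Fix a compact neighborhood of $\mathbb X\times\bar\rho U$. Let $\mathcal P$ be the space of $C^2$ maps into $\mathbb R^n$ that are supported there and vanish at $(0,0)$, with the $C^2$ norm. By Lemma 6, there is an open neighborhood $\mathcal O$ of $0$ in $\mathcal P$ on which $f+g$ satisfies Assumption 1 with a fixed bound larger than $\rho$.

**Theorem 11.** *Under Assumption 1, for every $n$ and every $\rho\in(0,\bar\rho)$, the set of $g\in\mathcal O$ for which $\rho$ is regular for $f+g$ is open and dense in $\mathcal O$.*

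The main step is a perturbation that leaves the DOS in place and multiplies every expansion factor on its boundary by the same number greater than one.

*Proof.* Openness follows from Lemma 6. Since each $f+g$ satisfies the same hypotheses as $f$, it suffices for density to approximate $f$ itself.

**Step 1: Reductions.** After a small perturbation and a slight decrease of $\bar\rho$, we may assume that $f$ is $C^\infty$ near $\mathbb X\times\bar\rho U$.

It is enough to make bounds $\rho'$ arbitrarily close to $\rho$ regular by arbitrarily small perturbations. Indeed, one can then replace $u$ by $(\rho'/\rho)u$ near $\mathbb X\times\bar\rho U$, using a cutoff. This change is $C^2$-small. It makes $\rho$ regular because, by condition 3, criticality depends only on the dynamics in $\mathbb X$.

The function $E$ has only countably many local extremal values, since each is its maximum or minimum on a rational ball. We may thus assume that $\rho$ is not one of them. Writing $\mathcal D:=\mathcal D_\rho$, we then have

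$$\{E\le\rho\}=\overline{\mathcal D}. \tag{11}$$

If $\mathcal D=\mathbb R^n$, the bound is already regular, so assume otherwise.

**Step 2: A separating function.** Every step from outside $\mathcal D$ to $\overline{\mathcal D}$ has amplitude at least $\rho$. Otherwise (3) would let us move its endpoint into $\mathcal D$, contradicting (6).

Let $O$ be a small open neighborhood of $\mathbb X$, and let $(x,u)\in O\times\partial(\rho U)$. If $x+\xi\notin\mathcal D$ and $f(x,u)+\zeta\in\overline{\mathcal D}$, then

$$p\cdot\xi-q\cdot\zeta+K(|\xi|^2+|\zeta|^2)\ge0 \tag{12}$$

for a sufficiently large constant $K$. For $|\xi|,|\zeta|\le r$, this follows from (4) and the preceding observation. In the remaining case the quadratic term dominates.

On the manifold $O\times\partial(\rho U)$, define
$$\phi_-(x,u):=\sup_{x+\xi\notin\mathcal D}\big(-p\cdot\xi-K|\xi|^2\big),\qquad
\phi_+(x,u):=\inf_{f(x,u)+\zeta\in\overline{\mathcal D}}\big(-q\cdot\zeta+K|\zeta|^2\big).$$
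Index these two families by the points $x+\xi$ and $f(x,u)+\zeta$. Locally, only a bounded set of indices matters, and the corresponding functions of $(x,u)$ have uniformly bounded second derivatives. Hence $\phi_-$ is locally semiconvex and $\phi_+$ is locally semiconcave.

By (12), $\phi_-\le\phi_+$. Lemma 2 provides a locally $C^{1,1}$ function $\phi$ between them. On compact sets,

$$\phi(x,u)\ge0\ \text{ if }x\notin\mathcal D,\qquad \phi(x,u)\le C\operatorname{dist}(f(x,u),\mathcal D). \tag{13}$$

Suppose that $x\notin\mathcal D$ and $\phi(x,u)=0$. The function
$$(\tilde x,\tilde u)\mapsto p(\tilde x,\tilde u)\cdot(\tilde x-x)-K|\tilde x-x|^2$$
touches $\phi$ from below at $(x,u)$. At such a point, therefore,

$$\nabla_x\phi=p,\qquad d_u\phi=0. \tag{14}$$

**Step 3: The perturbation.** Choose smooth cutoffs with values in $[0,1]$ as follows. The function $\chi$ has compact support in $O$ and equals one near $\mathbb X$. The function $\chi_0$ has compact support in $(0,\bar\rho)$ and equals one near $\rho$. For small $\eta>0$, put
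$$\psi(x,u):=\chi(x)\chi_0(\gamma(u))\,\phi\big(x,\rho u/\gamma(u)\big),\qquad
f_\eta(x,u):=f\big(x,(1-\eta\psi(x,u))u\big),$$
where $\psi$ is extended by zero. Let $E_\eta$ be the minimal amplitude for $f_\eta$.

Consider a step of $f$ with $0<\gamma(v)\le\rho$ and $f(x,v)\in\mathcal D$, and let $\hat v:=\rho v/\gamma(v)$. By (13), $\psi(x,\hat v)\le C(\rho-\gamma(v))$. For small $\eta$, this gives
$$(1-\eta\psi(x,\hat v))\rho\ge\gamma(v).$$
By the intermediate value theorem, some $u$ on the segment $[0,\hat v]$ has $f_\eta(x,u)=f(x,v)$. Steps with $v=0$ are unchanged. Hence $E_\eta<\rho$ on $\mathcal D$.

Outside $\mathcal D$ we have $\psi\ge0$, so a step of $f_\eta$ is a step of $f$ with no larger amplitude. Following trajectories until they enter $\mathcal D$ shows that $E_\eta\le\rho$ implies $E\le\rho$. Together with (11), this yields

$$\{E_\eta=\rho\}\subseteq\overline{\mathcal D}\setminus\mathcal D=\{E=\rho\}. \tag{15}$$

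**Step 4: The bound $\rho$ is regular for $f_\eta$.** Suppose that $f_\eta$ has a critical $\rho$-extremal. By (15), each of its steps leads from outside $\mathcal D$ to $\overline{\mathcal D}$. As a step of $f$, it has amplitude $(1-\eta\psi)\rho$. Step 2 forces $\psi=0$ along the extremal.

By (14), the Jacobians of $f_\eta$ there are $A_k-\eta B_ku_kp_k^\top$ and $B_k$. Thus $q_k$ is unchanged. Since
$$q_k\cdot B_ku_k=-\nabla\gamma(u_k)\cdot u_k=-\rho,$$
the vector $p_k$ is multiplied by $1+\eta\rho$. The trajectory is therefore a $\rho$-extremal of $f$ in $\mathbb X\cap\{E=\rho\}$, and its products for $f$ satisfy $(1+\eta\rho)^k\Lambda_k\le1$.

Put $s_k:=s(1+\eta\rho)^k\Lambda_k\le s$. Apply Lemma 7 with any $|\xi_0|\le s$ and with $\xi_k=s_k\nu_k$ for $k\ge1$. For small $s$, the $k$th term in the definition of $e$ is at most
$$-\eta\rho|p_k|s_k+Cs_k^2\le0.$$
So $E\le\rho$ near $x_0$, and $\rho$ is a local maximum value of $E$. This contradicts Step 1.

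**Step 5: Smoothing.** Mollifications of $\psi$ converge in $C^1$ and have uniformly bounded $C^2$ norms. By Lemma 6, $\rho$ remains regular when $\psi$ is replaced by a sufficiently fine mollification. The resulting system differs from $f$ by an element of $\mathcal P$ of norm $O(\eta)$. ∎

### D. Underactuated Systems and General Input Sets

A polynomial estimate holds under weaker hypotheses. Its proof uses loop removal, a pigeonhole idea familiar from robust reachability analysis [15].

**Theorem 12.** *Let $n\ge2$ and $f\in C^1$, and let $U$ be any compact convex neighborhood of $0$. Suppose that condition 3 of Assumption 1 holds. Suppose also that, for some $\ell$, the input Jacobian of the $\ell$-step map has rank $n$ on $\mathbb R^n\times(\bar\rho U)^\ell$. Then for almost every $\rho\in(0,\bar\rho)$ there is $C$ such that*
$$\operatorname{vol}\big((\mathbb X\cap\mathcal D_\rho)\setminus\mathcal C_k\big)\le Ck^{-1/(n-1)},\qquad k\ge1.$$

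*Proof.* Passing to the $\ell$-step map, we may take $\ell=1$. Estimate (3) and Lemma 4 remain valid. Let $\rho$ be a point where the monotone function $t\mapsto\operatorname{vol}(Q\cap\{E\le t\})$ has a finite derivative. For small $\delta$,

$$\operatorname{vol}\big(Q\cap\{\rho-3\delta\le E\le\rho\}\big)\le C\delta. \tag{16}$$

Let $x\in\mathbb X$ satisfy $E(x)<\rho-\delta$. Follow a trajectory to $0$ of amplitude at most $\rho-\delta$, and stop when it first enters $\{E<\rho-2\delta\}$.

Partition space into cubes of diameter $\delta/L$. From the current state, move directly to the successor of the last state, before the stop, that lies in the same cube. By (3), this step has amplitude at most $\rho$. No cube is used twice, and every cube used lies in the set in (16). The shortened trajectory thus has at most $C\delta^{1-n}$ steps.

Repeat with $2\delta,4\delta,\dots$ until the margin reaches a fixed size. This gives $T_\rho(x)\le C\delta^{1-n}$. Taking $\delta=Ck^{-1/(n-1)}$ in (16) completes the proof. ∎

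## VI. An Example in Dimension Four

We now show that the dimension restriction in Theorem 10 is necessary, even for additive inputs in a Euclidean ball.

**Theorem 13.** *For every $n\ge4$, there is a $C^2$ system $x^+=g(x)+u$, with $U=\mathbb B_n$, that satisfies Assumption 1 and has the following property. For every $\rho$ in a nontrivial interval, there is $c>0$ such that, for all $k\ge1$,*
$$\sup_{x\in\mathbb X\cap\mathcal D_\rho}\operatorname{dist}(x,\mathcal C_k)\ge\frac ck,\qquad
\operatorname{vol}\big((\mathbb X\cap\mathcal D_\rho)\setminus\mathcal C_k\big)\ge\frac c{k^n}.$$
*Moreover, $\operatorname{err}(\mathbb W_{1-\varepsilon})\ge c/\log(1/\varepsilon)$ for small $\varepsilon$.*

The system consists of scalar systems placed over a Cantor set in $\mathbb R^3$. Each bound produces a bottleneck in one of them, and moving sideways costs too much to bypass it. The next two subsections give the proof.

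### A. System Equations

Write $x=(z,y)\in\mathbb R^3\times\mathbb R$. Let $R:=111$, $M:=4R^2$ and $N:=R^3/3$. For a small $\tau>0$, put
$$\ell_j:=(3R)^{-j},\qquad s_j:=\tau(3M)^{-j},\qquad \kappa_j:=(3/N)^j.$$
These choices give

$$\frac{s_j}{\ell_j^2}=\tau\Big(\frac34\Big)^j,\qquad \frac{\kappa_j}{s_j}=\frac1\tau\Big(\frac{108}{111}\Big)^j. \tag{17}$$

**Cubes.** Generation zero consists of the closed cube of side one centered at $0\in\mathbb R^3$. Divide each cube into $R^3$ equal cells. Its children are the closed cubes concentric with the cells and of one third their side. Label the children by pairs $(a,i)\in\{0,1,2\}\times\{1,\dots,N\}$.

For a cube $v$ of generation $|v|=j\ge1$, denote its parent by $v^-$. Choose a smooth function $\chi_v$ with values in $[0,1]$ that equals one on $v$, is supported in the interior of its cell, and satisfies $|D^d\chi_v|\le C\ell_j^{-d}$ for $d\le3$.

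The sets $\{\nabla\chi_v\ne0\}$ are pairwise disjoint. They miss the limiting Cantor set, which contains $0$ because $R$ is odd.

**Profiles.** For $1\le i\le N$, fix a smooth increasing bijection $\omega_i$ of $[-1,2]$ that is the identity near the endpoints, is affine on $[0,1]$, and maps $[1/3,2/3]$ onto $[(i-1)/N,i/N]$. For an interval $J$, let $3J$ denote its concentric triple.

To each cube $v$ of generation $j$ we assign a smooth increasing function $b_v$ and finitely many *marked* intervals of length $s_j$. Their triples have disjoint interiors, and $b_v$ is affine with slope $\kappa_j$ on each triple. At the root, take $b_v(y)=y$ and mark $[1,1+\tau]$.

For the child with label $(a,i)$, divide each marked interval of the parent into $M$ equal parts $J$. Select the parts whose index is congruent to $a$ modulo $3$. On each selected $3J$, replace the parent function by $\omega_i$, using the affine coordinates in which $J$ and its image are both $[0,1]$. Mark the middle thirds of the selected parts.

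The construction has three properties:

- **(P1)** Every value that the parent takes on a marked interval is taken by some child on a marked subinterval of it.
- **(P2)** If $|v|=j$, then $b_v=b_{v^-}$ outside disjoint open intervals of length $9s_j$.
- **(P3)** For $d\le2$, the $d$th derivative of $b_v-b_{v^-}$ is $O(\kappa_js_j^{1-d})$.

**The map.** Put $a_j:=20s_{j-1}$ and
$$b(z,y):=y+\sum_{|v|\ge1}\chi_v(z)\big(b_v(y)-b_{v^-}(y)\big),\qquad
P(z):=2\sum_{|v|\ge1}a_{|v|}^2|\nabla\chi_v(z)|^2.$$
In the $C^2$ norm, generation $j$ contributes $O(\kappa_j/s_j)$ to the first sum and $O(s_j^2/\ell_j^4)$ to the second. Both series converge by (17), and $0\le P\le1$ for small $\tau$.

Each $b(z,\cdot)$ is a convex combination of a parent profile and a child profile, or a limit of profiles. It is therefore nondecreasing. It equals $y$ outside $[1-\tau,1+2\tau]$.

Let $h$ be a smooth radial diffeomorphism of $\mathbb R^3$ with $h(z)=z$ for $|z|\le1$ and $h(z)=2z$ for $|z|\ge2$. Define
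$$g(z,y):=\big(h(z),\ y+b(z,y)+P(z)\big).$$
Then $g(0)=0$, and $Dg$ is block triangular and invertible. With $\bar\rho=2$, no trajectory leaves $\{|z|\ge2\}$ or $\{|y|\ge3\}$. The DOS is thus bounded, and Assumption 1 holds with a large ball $\mathbb X$.

### B. Slow Convergence

Fix $\rho\in[1,1+\tau]$. By (P1), there are nested cubes $v_j$ and nested marked intervals on which $b_{v_j}$ takes the value $\rho$. Let $z_*$ and $y_*$ be their limit points, and put $b_*:=b(z_*,\cdot)$. Since $\kappa_j\to0$,

$$b_*(y_*)=\rho,\qquad b_*'(y_*)=0. \tag{18}$$

By monotonicity, (18) remains true if $y_*$ is replaced by the smallest solution of $b_*=\rho$. We make this choice, and note that $y_*\ge1/2$.

**The point $x_*:=(z_*,y_*)$ lies in $\overline{\mathcal D_\rho}$.** From $(z_*,y)$ with $0\le y<y_*$, use the inputs $(0,-\min\{\rho,y+b_*(y)\})$. They lead to $(z_*,0)$ in finitely many steps. The input $(-z_*,0)$ then leads to the origin.

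**The bottleneck cannot be bypassed.** Define
$$\Gamma(z):=\sum_{j\ge1}a_j\big(1-\chi_{v_j}(z)\big),\qquad \Theta(z,y):=y-\Gamma(z).$$
Then $\Gamma\ge0$, $\Gamma(z_*)=0$ and $2|\nabla\Gamma|^2\le P$. By (17), $\|D^2\Gamma\|\le1/4$ if $\tau$ is small, uniformly in $\rho$. Both $\Gamma$ and $\nabla\Gamma$ take the same values at $h(z)$ as at $z$.

We claim that

$$b(z,y)\ge b_*(\Theta(z,y)). \tag{19}$$

Call two nondecreasing functions *$t$-close* if each, evaluated at $y+t$, is at least the other evaluated at $y$, for every $y$. By (P2), $b_v$ and $b_{v^-}$ are $9s_{|v|}$-close.

For $z\ne z_*$, let $j\ge1$ be the first index with $z\notin v_j$. Both $b(z,\cdot)$ and $b_*$ are $10s_j$-close to $b_{v_{j-1}}$, so they are $20s_j$-close to each other. Since $\Gamma(z)\ge a_{j+1}=20s_j$, (19) follows. For $z=z_*$, it is an equality.

An admissible input $(u_z,u_y)$ satisfies $u_y\ge-\rho+|u_z|^2/4$, because $\rho\le2$. Taylor's formula and (19) now give

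$$\begin{aligned}
\Theta(x^+)-\Theta(x)&\ge b(z,y)+P(z)-\rho+\tfrac18|u_z|^2-|\nabla\Gamma(z)|\,|u_z|\\
&\ge b(z,y)+P(z)-\rho-2|\nabla\Gamma(z)|^2\\
&\ge b_*(\Theta(x))-\rho.
\end{aligned}$$

By (18) and the bounded second derivative of $b_*$, the numbers $d_j:=(y_*-\Theta(x_j))^+$ satisfy
$$d_{j+1}\le d_j+Cd_j^2$$
along every admissible trajectory. If $c$ is small and $d_0\le c/k$, induction gives $d_j\le2c/k<1/2$ for $j\le k$. At the origin, $d\ge1/2$. Since $\Theta$ is Lipschitz, $\mathcal C_k$ misses a ball of radius $c/k$ about $x_*$. This proves the distance bound.

The set $\{x:|g(x)-x_*|<\rho\}$ lies in $\mathcal D_\rho$. Since $|g(x_*)-x_*|=\rho$ and $Dg$ is invertible, it contains an open truncated cone with vertex $x_*$. This proves the volume bound. By (5), $\mathbb W_{1-\varepsilon}\subseteq\mathcal C_k$ for some $k=O(\log(1/\varepsilon))$, which proves the last assertion.

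For $n>4$, append coordinates with dynamics $w^+=2w+u_w$. The argument is unchanged. ∎

## VII. Conclusion

For $C^2$, locally invertible, fully actuated systems with smooth input constraints, on a compact region that stabilizing trajectories do not leave, finite-horizon estimates typically recover the DOS at an exponential rate. In dimensions up to three, varying the input bound is enough to obtain this rate. From dimension four on it need not be enough, but an arbitrarily small $C^2$ perturbation of the dynamics always is. The constants depend on the system and the bound, and the estimates concern exact value functions rather than trained networks.

Two questions remain open. The first is whether exponential convergence is also typical for box constraints and underactuated plants, where Theorem 12 gives only a polynomial rate. The second is whether almost every bound is regular in all dimensions when the dynamics are $C^\infty$ or analytic.

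## References

[1] M. Serry, S. Sivaranjani, and J. Liu, "Set-based value function characterization and neural approximation of stabilization domains for input-constrained discrete-time systems," arXiv:2604.00305, 2026.

[2] S. Hamilton, M. Serry, S. Sivaranjani, and J. Liu, "Certified stabilization of nonlinear discrete-time systems with input and state constraints via set-based value functions and physics-informed neural networks," arXiv:2612.38139, 2026.

[3] F. Camilli, L. Grüne, and F. Wirth, "Control Lyapunov functions and Zubov's method," *SIAM J. Control Optim.*, vol. 47, 2008.

[4] F. Colonius and W. Kliemann, *The Dynamics of Control*. Birkhäuser, 2000.

[5] L. Grüne, *Asymptotic Behavior of Dynamical and Control Systems under Perturbation and Discretization*, Lecture Notes in Math. 1783. Springer, 2002.

[6] A. A. Davydov, *Qualitative Theory of Control Systems*. Amer. Math. Soc., 1994.

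[7] K. Kourliouros, J. S. W. Lamb, M. Rasmussen, W. H. Tey, K. G. Timperi, and D. Turaev, arXiv preprint on the boundary map and the persistence of minimal invariant sets of set-valued dynamical systems, 2023.

[8] S. E. Newhouse, "Nondensity of Axiom A(a) on $S^2$," in *Global Analysis*, Proc. Sympos. Pure Math., vol. 14, 1970.

[9] H. Whitney, "A function not constant on a connected set of critical points," *Duke Math. J.*, vol. 1, 1935.

[10] S. M. Bates, "Toward a precise smoothness hypothesis in Sard's theorem," *Proc. Amer. Math. Soc.*, vol. 117, 1993.

[11] S. Ferry, "When $\varepsilon$-boundaries are manifolds," *Fund. Math.*, vol. 90, 1976.

[12] M. Kneser, "Über den Rand von Parallelkörpern," *Math. Nachr.*, vol. 5, 1951.

[13] A. Fathi and M. Zavidovique, "Ilmanen's lemma on insertion of $C^{1,1}$ functions," *Rend. Semin. Mat. Univ. Padova*, vol. 124, 2010.

[14] P. Bernard, "Existence of $C^{1,1}$ critical sub-solutions of the Hamilton–Jacobi equation on compact manifolds," *Ann. Sci. École Norm. Sup.*, vol. 40, 2007.

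[15] M. Fränzle, "Analysis of hybrid systems: An ounce of realism can save an infinity of states," in *Computer Science Logic*, Lecture Notes in Comput. Sci. 1683, 1999.
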